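# Antithetic kernel estimators for arbitrary partial orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference data often consist of a few comparisons, which determine only a partial order. Kernel methods represent such an observation by the mean embedding of the full rankings consistent with it, and estimate this embedding by sampling. Antithetic sampling helps for top-$k$ rankings, but the known construction fails for a single comparison among three items. We ask whether every partial order has a useful antithetic pair, and prove that it does. For the Kendall kernel, a suitable pair reduces the mean squared error by a universal constant factor. For the Mallows kernel, we determine the best possible relative reduction, up to universal constants, for every partial order and every bandwidth. We also show that a constant factor is all that can be guaranteed for the Kendall kernel, however many samples are coupled. For ordered blocks with unranked items, we give a linear-time construction that is exactly optimal for the Kendall kernel and at least halves the error.

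## 1 Motivation

A set of consistent pairwise preferences singles out a set $R$ of full rankings. The convolution kernel used by Jiao and Vert (2015) represents the observation by the average feature vector over $R$. Lomeli, Rowland, Gretton and Ghahramani (2018) estimate this average by Monte Carlo. They adapt the antithetic variates of Hammersley and Morton (1956) by pairing each sample with the member of $R$ farthest from it. For top-$k$ rankings, this reverses the unranked items and lowers the asymptotic variance of Mallows kernel estimates. Their Example 1 shows that, already for the comparison $2\succ1$ among three items, the farthest ranking has the wrong distribution.

The failure of one rule leaves open what other rules can do. *Does every partial order have an antithetic pair whose benefit stays bounded away from zero, whatever the number of items?* A general partial order has no symmetry to exploit. Moreover, Brightwell and Keller (2015) construct orders on $n$ items for which any two consistent rankings disagree on only an $O(1/\log n)$ fraction of the incomparable pairs, so nothing resembling a full reversal need exist.

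We measure an antithetic pair by its *gain*, the fraction of the mean squared embedding error that it removes. We prove four results.

(i) For ordered blocks with unranked items, an explicit involution is optimal for the Kendall kernel. Its gain is at least $1/2$, and this is sharp (Theorem 1).

(ii) For every partial order, the optimal Kendall gain is at least a universal constant (Theorem 4).

(iii) For every partial order and every bandwidth $\nu$, the optimal gain for the Mallows kernel $K_\nu$ is within universal factors of the diagonal Gram entry $K_\nu(R,R)$ (Theorem 5).

(iv) For every $N$, there is a partial order on which no coupling of $N$ samples reduces the Kendall error by more than a universal factor (Theorem 6).

Results (ii) and (iii) are existence theorems. Their constants are very small, and we claim no running time for them.

Mitchell et al. (2022) study reversal and other sampling designs on the whole symmetric group. Reid et al. (2024) treat variance reduction for random features as an optimisation over couplings, as we do. In order theory, the largest distance between two consistent rankings was introduced by Felsner and Reuter (1999). Kahn and Saks (1984) proved that every order other than a chain has a *balanced pair*, meaning two items for which both relative orders have probability bounded away from zero. Kahn and Linial (1991) gave a geometric proof. See Aires and Kahn (2025), Aires (2026) and Aires et al. (2026) for recent advances. We need a statement of a different kind: balanced pairs account for a constant fraction of the total variance. We prove this and combine it with the bound of Guan (2024) that underlies the solution of the slicing problem (Klartag and Lehec, 2025). We know of no earlier uniform bound on the antithetic gain for general partial orders.

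## 2 Definitions

A permutation $\sigma\in S_n$ represents the ranking with item $\sigma(j)$ in position $j$. Given a strict partial order $\succ$ on $[n]$, let
$$R=\{\sigma\in S_n:\ \sigma^{-1}(x)<\sigma^{-1}(y)\text{ whenever }x\succ y\}.$$
We identify the order with $R$ and assume that $|R|\ge2$. Throughout, $\sigma$ and $\tau$ are independent and uniform on $R$. A *coupling* is a joint law of rankings that are each uniform on $R$, and we write $(\sigma,\tilde\sigma)$ for a coupled pair.

### 2.1 Kernels and their antithetic gain

Let $K$ be a kernel with feature map $\phi$, and put
$$\mu_R=\mathbb E\phi(\sigma),\qquad K(R,R)=\|\mu_R\|^2=\mathbb EK(\sigma,\tau),\qquad V_K=\mathbb E\|\phi(\sigma)-\mu_R\|^2 .$$
The *error* of a coupling $(\sigma_1,\dots,\sigma_N)$ is
$$\mathbb E\Big\|\frac1N\sum_{a=1}^N\phi(\sigma_a)-\mu_R\Big\|^2 .$$
This is the expectation of the herding objective considered by Lomeli et al. Independent samples have error $V_K/N$.

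**Definition 1.** The *gain* of a coupled pair is
$$\frac{K(R,R)-\mathbb EK(\sigma,\tilde\sigma)}{V_K}.$$
Thus a pair with gain $g$ has error $(1-g)V_K/2$. In particular, $g\le1$.

For each pair of items $e=\{x,y\}$ with $x<y$, let $I_e(\sigma)$ indicate that $x$ precedes $y$. The Kendall distance is $d(\sigma,\tau)=\sum_e(I_e(\sigma)-I_e(\tau))^2$. Write
$$p_e=\mathbb EI_e(\sigma),\qquad v_e=p_e(1-p_e),\qquad V=\sum_ev_e,\qquad \Delta=\mathbb Ed(\sigma,\tau)=2V .$$
The *Kendall kernel* is $1-2d/\binom n2$. Up to translation and scaling, its feature map is $(I_e)_e$, and we measure its errors in this normalisation. Its optimal gain is
$$\rho(R)=\max\frac{\mathbb Ed(\sigma,\tilde\sigma)}{\Delta}-1=\max\frac{-\sum_e\operatorname{Cov}(I_e(\sigma),I_e(\tilde\sigma))}{V},\tag{1}$$
where the maxima are over couplings. The *Mallows kernel* is $K_\nu=e^{-\nu d}$ with $\nu>0$, and we denote its optimal gain by $\rho_\nu(R)$.

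### 2.2 Known results

A random vector is *isotropic* if it has mean zero and identity covariance. We use the following facts.

**(F1)** For all rankings, $d(\sigma,\tau)\le\sum_x|\sigma^{-1}(x)-\tau^{-1}(x)|\le2d(\sigma,\tau)$ (Diaconis and Graham, 1977).

**(F2)** For each item $x$, the sequence $j\mapsto\mathbb P(\sigma^{-1}(x)=j)$, whose support is an interval, is log-concave (Stanley, 1981).

**(F3)** Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász and Vempala, 2007, Section 5).

**(F4)** Let $X$ be isotropic and log-concave in $\mathbb R^k$, and let $W$ be an independent standard Gaussian vector. There is a universal constant $L$ such that, for all $t>0$,
$$\operatorname{mmse}(t):=\mathbb E\big|X-\mathbb E[X\mid\sqrt t\,X+W]\big|^2\ge k(1-Lt).$$
This is the integrated form of Guan's bound; see Lemma 2.3 and equation (28) in the arXiv version of Klartag and Lehec (2025).

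**(F5)** In the same setting, the mutual information between $X$ and $\sqrt t\,X+W$ equals $\frac12\int_0^t\operatorname{mmse}(u)\,du$ (Guo, Shamai and Verdú, 2005).

**(F6)** The increasing coupling of a real random variable $Y$ with a standard normal variable $G$ satisfies $\mathbb E(Y-G)^2\le2\,\mathrm{KL}(Y\,\|\,G)$ (Talagrand, 1996).

## 3 Partial rankings

We start with the partial rankings defined by Lomeli et al. These have the form $\Omega_1\succ\dots\succ\Omega_l$, for disjoint non-empty blocks $\Omega_i\subseteq[n]$. The $k$ items in the blocks are *ranked*. The remaining items are *free*, and are compared with nothing.

**Definition 2.** To obtain $A_R(\sigma)$, first reverse $\sigma$. Then, within the positions now occupied by ranked items, restore the order of the blocks while keeping each block internally reversed.

This takes $O(n)$ time. A member of $R$ is determined by the set of positions of the ranked items, the order of the free items and the order within each block. The operator reflects the set and reverses all these orders. It is therefore an involution of $R$, and so preserves the uniform law. For top-$k$ rankings it is the operator of Lomeli et al.

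**Theorem 1.** *For every such partial ranking, the pair $(\sigma,A_R(\sigma))$ attains $\rho(R)$, and $\rho(R)\ge1/2$. Equality holds for a chain with an even number of items together with one free item.*

*Proof.* Every coupling satisfies
$$\mathbb P\big(I_e(\sigma)\ne I_e(\tilde\sigma)\big)\le2\min(p_e,1-p_e).\tag{2}$$
Equality holds if the events $\{I_e(\sigma)=1\}$ and $\{I_e(\tilde\sigma)=1\}$ are disjoint or cover the sample space. We check equality for every $e$ when $\tilde\sigma=A_R(\sigma)$.

For items in different blocks, both sides vanish. Two items in the same block, or two free items, are always reversed.

Now let $x$ be ranked and $y$ free. Suppose that the block of $x$ occupies ranks $a+1,\dots,b$ among the ranked items. Let $r$ be the rank of $x$ among those items, and let $s$ be the number of them preceding $y$. Then $x$ precedes $y$ in $\sigma$ exactly when $s-r\ge0$. The operator sends $(r,s)$ to $(a+b+1-r,\,k-s)$, so $x$ precedes $y$ in $A_R(\sigma)$ exactly when $s-r\le k-a-b-1$. These events are either disjoint or cover the sample space.

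Summing over $e$ proves optimality and gives
$$1+\rho(R)=\frac{\sum_e\min(p_e,1-p_e)}{\sum_ep_e(1-p_e)}.\tag{3}$$
Appendix A shows that this ratio is at least $3/2$, with equality in the stated case. ∎

For the comparison $2\succ1$ among three items, the operator exchanges the two extreme rankings, fixes the middle one and halves the error. The following examples limit what can be hoped for in general.

**Example 1 (the constant must be smaller).** Let $x\succ y$ exactly when $y\ge x+2$. The consistent rankings arise from the identity by disjoint adjacent swaps. Items $i,i+1$ are swapped with probability $F_iF_{n-i}/F_{n+1}$, where $F_i$ are the Fibonacci numbers. Away from the ends, this tends to $p=(5-\sqrt5)/10$. By (2),
$$\limsup_{n\to\infty}\rho(R)\le\frac p{1-p}=\frac{3-\sqrt5}2<0.382 .$$

**Example 2 (the order structure matters).** Replace $R$ by the set of $m\ge 2$ transpositions $(2i-1\;\;2i)$, $1\le i\le m$. Distinct members are at distance two, so the optimal Kendall gain is $1/(m-1)$. There is thus no uniform bound for arbitrary subsets of $S_n$.

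**Example 3 (no uniform gain for all Gram entries).** Take a chain of $k=2m$ items and one free item. Let $\sigma_s$ place the free item after $s$ chain items. By choosing which chain items precede the free item in a ranking $\eta$, we may give $s\mapsto d(\sigma_s,\eta)$ any increments in $\{\pm1\}$. Choose them so that, up to a constant, this function is zero at even $s$ and an independent random sign at each odd $s$.

Fix a coupling and average over the signs. The mean variance of $d(\sigma,\eta)$ is $mk/(k+1)^2$, and its mean covariance with $d(\tilde\sigma,\eta)$ is at least $-m/(k+1)^2$. Hence their correlation is at least $-1/k$ for some $\eta$. This is why we measure the error of the whole embedding.

## 4 Antithetic random variates for partial orders

From now on, $R$ is an arbitrary partial order. Our construction rests on two propositions, which we prove after the necessary lemmas. The first says that nearly decided pairs cannot carry most of the variance.

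**Proposition 2.** *Every partial order satisfies $\sum_e\sqrt{v_e}\le10^4\,V$, and consequently $\sum_ev_e^2\ge10^{-8}\,V$.*

The second makes all functions with a substantial linear component negatively correlated at once.

**Proposition 3.** *Let $X$ be isotropic and log-concave in $\mathbb R^n$. Let $0<\varepsilon\le1$ and $\delta=(\varepsilon/(1+2\sqrt L))^5$. There is a pair $(X,\tilde X)$ with equal marginals such that, for every square-integrable $f$,*
$$\operatorname{Cov}\big(f(X),f(\tilde X)\big)\le-\delta\Big(\big|\mathbb E[f(X)X]\big|^2-\varepsilon\operatorname{Var}f(X)\Big).$$

### 4.1 Positions and balanced pairs

Call an item *active* if it is incomparable with some other item, and let $\mathcal A$ be the set of active items. Inactive items have fixed positions, and $v_e=0$ for every pair containing one. Let $m_x$ be an integer median of $\sigma^{-1}(x)$, and set
$$a_x=\mathbb E|\sigma^{-1}(x)-m_x|,\qquad \ell_x=\lfloor4a_x\rfloor+1 .$$

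**Lemma 1.** *We have $|\mathcal A|\le70\Delta$ and $\sum_{x\in\mathcal A}\ell_x\le78\Delta$.*

*Proof.* A median minimises the mean absolute deviation, so (F1) gives
$$\sum_xa_x\le\sum_x\mathbb E|\sigma^{-1}(x)-\tau^{-1}(x)|\le2\Delta.\tag{4}$$
It therefore suffices to prove the first claim.

Call $t$ *loose* if the prefix $P_t(\sigma)=\{\sigma(1),\dots,\sigma(t)\}$ is not constant on $R$. Fix one ranking in $R$, and suppose that it places $x$ in position $j$. If neither $j-1$ nor $j$ is loose, then the same items precede $x$ throughout $R$, so $x$ is inactive. Thus $|\mathcal A|$ is at most twice the number of loose indices. We show that there are at most $35\Delta$ of these.

*Case 1: no value of $P_t$ has probability at least $4/5$.* Then $\mathbb P(P_t(\sigma)\ne P_t(\tau))\ge1/5$. An adjacent swap changes only one prefix, so at most $d(\sigma,\tau)$ prefixes differ. There are therefore at most $5\Delta$ such indices.

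*Case 2: $t$ is loose and $\mathbb P(P_t=J)\ge4/5$ for some $J$.* Since $t$ is loose, there are $x\in J$ and $y\notin J$ with $x\not\succ y$. This remains true if we move $x$ down the order within $J$, or $y$ up the order within its complement. We may thus take $x$ minimal in $J$ and $y$ maximal in the complement.

Given $P_t=J$, the rankings of $J$ and of its complement are independent and uniform among the consistent ones. Let $\alpha$ and $\beta$ be the conditional probabilities that $x$ is in position $t$ and that $y$ is in position $t+1$. When both events occur, swapping $x$ and $y$ gives a member of $R$ with $P_t\ne J$, and this map is injective. Hence $\frac45\alpha\beta\le\frac15$, and $\min(\alpha,\beta)\le1/2$.

Suppose that $\alpha\le1/2$, and let $D$ have the law of $t-\sigma^{-1}(x)$ given $P_t=J$. Whenever $x$ is before position $t$, minimality allows us to swap it with its successor. The mass function of $D$ is therefore nonincreasing on $\{0,1,\dots\}$, with maximum $\alpha$. We claim that, for every integer $z$,
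$$\mathbb E|D-z|\ge\max(1/2,\ |z|/4).$$
The first bound follows from $\mathbb P(D=z)\le1/2$. The second is clear for $z\le0$. For $z>0$, write the law of $D$ as a mixture of uniform laws on sets $\{0,\dots,h\}$. Under such a law, the mean distance to $z$ is at least $z-h/2\ge z/2$ if $h\le z$, and at least $h/4\ge z/4$ otherwise. This proves the claim.

Taking $z=t-m_x$ gives $a_x\ge2/5$ and $|t-m_x|\le5a_x$. If instead $\beta\le1/2$, the symmetric argument gives $a_y\ge2/5$ and $|t+1-m_y|\le5a_y$. Charge $t$ to $x$ or $y$ accordingly. An item $w$ that is charged at all is charged at most $10a_w+2\le15a_w$ times. By (4), Case 2 contains at most $30\Delta$ indices. ∎

**Lemma 2.** *For every item $x$ and integer $j\ge0$,*
$$\mathbb P\big(|\sigma^{-1}(x)-m_x|\ge j\ell_x\big)\le2^{-j}.$$
*Moreover, every coupling satisfies $\mathbb Ed(\sigma,\tilde\sigma)^2\le(400\Delta)^2$.*

*Proof.* The tail $T(i)=\mathbb P(\sigma^{-1}(x)-m_x\ge i)$ is log-concave by (F2), since tail sums preserve log-concavity. We have $T(0)\ge1/2$, and $T(\ell_x)\le1/4$ by Markov's inequality. Hence $T(j\ell_x)\le2^{-j-1}$ for $j\ge1$. The lower tail is treated in the same way.

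It follows that
$$\mathbb E(\sigma^{-1}(x)-m_x)^2\le\ell_x^2\sum_{j\ge0}(2j+1)2^{-j}=6\ell_x^2 .$$
By (F1), Minkowski's inequality and Lemma 1, the $L^2$ norm of $d(\sigma,\tilde\sigma)$ is at most $2\sqrt6\sum_{x\in\mathcal A}\ell_x\le400\Delta$. ∎

*Proof of Proposition 2.* Fix $x\in\mathcal A$ and put $\ell=\ell_x$. For $j\ge0$, let $\mathcal A_j$ consist of the active items $y\ne x$ with
$$\ell_y\le\ell,\qquad 2j\ell\le|m_y-m_x|<2(j+1)\ell .$$
Their medians lie in two intervals of $2\ell$ integers each. By Markov's inequality, each such item is at distance less than $\ell$ from its median with probability at least $3/4$. It then lies in a fixed set of at most $8\ell$ positions. Each position holds one item, so $|\mathcal A_j|\le32\ell/3\le11\ell$.

Let $y\in\mathcal A_j$ with $j\ge1$. If $x$ and $y$ appear in the order opposite to their medians, one of them deviates from its median by at least $j\ell$. Lemma 2 gives $v_{\{x,y\}}\le2^{1-j}$, a bound that also holds for $j=0$. Therefore
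$$\sum_{j\ge0}\sum_{y\in\mathcal A_j}\sqrt{v_{\{x,y\}}}\le11\ell\sum_{j\ge0}2^{(1-j)/2}\le54\ell_x .$$
Summing over $x\in\mathcal A$ covers every pair with $v_e>0$. By Lemma 1, $\sum_e\sqrt{v_e}\le54\cdot78\cdot2V\le10^4V$. The second claim follows from Hölder's inequality, in the form $V^3\le(\sum_e\sqrt{v_e})^2\sum_ev_e^2$. ∎

**Remark.** Pairs with $v_e\le10^{-9}$ contribute at most $10^{-4.5}\cdot10^4V<V/2$ to $V$. Since $v_e\le1/4$, every partial order has at least $\Delta\ge|\mathcal A|/70$ pairs for which both relative orders have probability above $10^{-9}$.

### 4.2 Antithetic variates through a Gaussian vector

We next couple $X$ to a Gaussian vector, for which antithetic sampling is straightforward. The coordinatewise transport below is that of Talagrand (1996). For other Gaussian comparison couplings in the log-concave setting, see Eldan, Mikulincer and Zhai (2020) and Brazitikos (2026).

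**Lemma 3.** *Let $X$ be isotropic and log-concave in $\mathbb R^n$, let $W$ be an independent standard Gaussian vector, and let $Y=sX+W$ with $s>0$. Then $Y$ can be coupled with a standard Gaussian vector $G$ so that*
$$\mathbb E(Y-G)(Y-G)^{\mathsf T}\preceq Ls^4\,\mathrm{Id}.$$

*Proof.* Fix an orthonormal basis. For each $k$, the vector $X_{\le k}$ of the first $k$ coordinates is isotropic and log-concave. Write $\gamma_k$ for the standard Gaussian law on $\mathbb R^k$, and $\mathcal I$ for mutual information. By (F4) and (F5),
$$\mathrm{KL}(Y_{\le k}\,\|\,\gamma_k)=\frac{ks^2}2-\mathcal I(X_{\le k};Y_{\le k})\le\frac12\int_0^{s^2}Lkt\,dt=\frac{Lks^4}4 .$$

Given $Y_{<i}$, send $Y_i$ to a standard normal variable $G_i$ by the increasing transport. Each $G_i$ is independent of $Y_{<i}$, so $G$ is standard Gaussian. By (F6) and the chain rule for relative entropy,
$$\sum_{i\le k}\mathbb E(Y_i-G_i)^2\le\frac{Lks^4}2\qquad(1\le k\le n).\tag{5}$$

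Let $\mathcal S$ be the set of matrices $\mathbb E(Y-G)(Y-G)^{\mathsf T}$ arising from all joint laws with the prescribed marginals. It is convex. Let $M\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_{n+1}=0$. Applying (5) in an eigenbasis of $M$ produces $S\in\mathcal S$ with
$$\operatorname{tr}(MS)=\sum_k(\lambda_k-\lambda_{k+1})\sum_{i\le k}S_{ii}\le\frac{Ls^4}2\operatorname{tr}M.\tag{6}$$

Suppose that $\mathcal S$ misses the open convex set $\{S':S'\prec Ls^4\,\mathrm{Id}\}$. Separation gives a nonzero symmetric $M$ with $\operatorname{tr}(MS)\ge\operatorname{tr}(MS')$ for all $S\in\mathcal S$ and all such $S'$. Boundedness of the right side forces $M\succeq0$. Thus $\operatorname{tr}(MS)\ge Ls^4\operatorname{tr}M$ throughout $\mathcal S$, contradicting (6). ∎

*Proof of Proposition 3.* Put $s=\varepsilon/(1+2\sqrt L)$ and $t=s^3$. Define $(X,Y,G)$ by drawing $G$ from its conditional law given $Y$ in Lemma 3. Let $Q(z,\cdot)$ be the conditional law of $X$ given $G=z$.

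To construct the pair, take jointly Gaussian standard vectors $G,\tilde G$ with cross-covariance $-t\,\mathrm{Id}$. Given these, draw $X$ and $\tilde X$ independently from $Q(G,\cdot)$ and $Q(\tilde G,\cdot)$. Both have the required law.

We may assume that $f(X)$ has mean zero and variance one. Put $b=\mathbb E[f(X)X]$, so that $|b|\le1$ by isotropy. Let $g(z)=\int f(x)\,Q(z,dx)$, and let $g=\sum_{j\ge1}g_j$ be its Hermite decomposition. Then $\sum_j\|g_j\|^2\le1$. Since $W$ is independent of $X$,
$$\mathbb E[g(G)G]=\mathbb E[f(X)G]=sb-r,\qquad r=\mathbb E[f(X)(Y-G)].$$
Lemma 3 and the Cauchy–Schwarz inequality give $|r|\le\sqrt L\,s^2$. Hence
$$\|g_1\|^2=|sb-r|^2\ge s^2|b|^2-2\sqrt L\,s^3 .$$
By Mehler's formula,
$$\mathbb E f(X)f(\tilde X)=\sum_{j\ge1}(-t)^j\|g_j\|^2\le-t\|g_1\|^2+t^2\le-s^5\big(|b|^2-(1+2\sqrt L)s\big).$$
This is the stated bound. ∎

### 4.3 Variance of the antithetic kernel estimator

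We can now answer the question posed in Section 1.

**Theorem 4.** *There is a universal constant $c_0>0$ such that $\rho(R)\ge c_0$ for every partial order. Equivalently, there is a coupling with*
$$\mathbb Ed(\sigma,\tilde\sigma)\ge(1+c_0)\,\mathbb Ed(\sigma,\tau).$$

*Proof.* Let $U$ be uniform on the order polytope (Stanley, 1986),
$$\{u\in[0,1]^n:\ u_x\le u_y\text{ whenever }x\succ y\}.$$
This convex body is divided into simplices of equal volume, one for each member of $R$. Sorting the coordinates of $U$ therefore gives a uniform $\sigma\in R$. Let $X$ be an isotropic, invertible affine image of $U$. It is log-concave.

Fix $e$ with $v_e>0$. Then $I_e(\sigma)=\mathbf 1\{Z>z\}$ almost surely, where $z\in\mathbb R$ and $Z=\langle w,X\rangle$ for a unit vector $w$. By (F3), the density of $Z$ is at most one. Hence $\mathbb E(Z-z)_+\ge p_e^2/2$ and $\mathbb E(z-Z)_+\ge(1-p_e)^2/2$, so
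$$|\mathbb E[I_eX]|\ge\operatorname{Cov}(I_e,Z)=(1-p_e)\,\mathbb E(Z-z)_++p_e\,\mathbb E(z-Z)_+\ge\frac{v_e}2 .$$

Apply Proposition 3 with $\varepsilon=10^{-8}/8$, and let $\tilde\sigma$ be the ranking determined by $\tilde X$. By Proposition 2,
$$\sum_e\operatorname{Cov}(I_e(\sigma),I_e(\tilde\sigma))\le-\delta\Big(\frac14\sum_ev_e^2-\varepsilon V\Big)\le-\delta\varepsilon V .$$
By (1), we may take $c_0=\delta\varepsilon$. ∎

Increasing the mean distance need not decrease the mean of $e^{-\nu d}$, because the latter may be dominated by rare close pairs. The next lemma deals with this possibility.

**Lemma 4.** *Let $K$ be a kernel with $\kappa=K(R,R)>0$. Suppose that $\mathbb E|K(\sigma,\tau)-\kappa|\ge\varepsilon\kappa$, where $0<\varepsilon\le1$. Then some coupling satisfies $\mathbb EK(\sigma,\tilde\sigma)\le(1-\varepsilon^2/64)\kappa$.*

*Proof.* Write
$$K(\sigma,\tau)=\kappa+a(\sigma)+a(\tau)+K^\circ(\sigma,\tau),\qquad a(\sigma)=\mathbb E_\tau K(\sigma,\tau)-\kappa .$$
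The function $K^\circ$ has mean zero in each variable. By hypothesis, either $\mathbb E|K^\circ|\ge\varepsilon\kappa/2$ or $\mathbb E|a|\ge\varepsilon\kappa/4$.

In the first case, put $g=\operatorname{sign}K^\circ$ and $g^\circ=g-\mathbb E_\sigma g-\mathbb E_\tau g+\mathbb Eg$. Since $|g^\circ|\le4$, the function $1-g^\circ/4$ is the density of a coupling with respect to the independent law. It lowers the mean of $K$ by $\mathbb E[Kg^\circ]/4=\mathbb E|K^\circ|/4\ge\varepsilon\kappa/8$.

In the second case, put $h=(\operatorname{sign}a-\mathbb E\operatorname{sign}a)/2$, and use the density $1-h(\sigma)h(\tau)$. This lowers the mean of $K$ by $\|w\|^2$, where $w=\mathbb E[h(\sigma)\phi(\sigma)]$. We have $\langle w,\mu_R\rangle=\mathbb E|a|/2\ge\varepsilon\kappa/8$ and $\|\mu_R\|^2=\kappa$. Hence $\|w\|^2\ge\varepsilon^2\kappa/64$. ∎

**Theorem 5.** *There is a universal constant $c_1>0$ such that, for every partial order and every $\nu>0$,*
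$$c_1K_\nu(R,R)\le\rho_\nu(R)\le2K_\nu(R,R).$$

*Proof.* Put $\kappa=K_\nu(R,R)$, so that $V_{K_\nu}=1-\kappa$. Since $K_\nu\ge0$, every gain is at most $\min\{1,\kappa/(1-\kappa)\}\le2\kappa$.

For the lower bound, take the coupling of Theorem 4 and let $D=d(\sigma,\tilde\sigma)$. Put $B=400$ and $\lambda=c_0/B^2$. We have $\mathbb ED\ge(1+c_0)\Delta$, and $\mathbb ED^2\le B^2\Delta^2$ by Lemma 2.

*Case 1: $\nu\Delta\le\lambda$.* The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb Ee^{-\nu D}\le1-(1+c_0/2)\nu\Delta .$$
Since $\kappa\ge1-\nu\Delta$, we obtain $\kappa-\mathbb Ee^{-\nu D}\ge c_0\nu\Delta/2\ge c_0(1-\kappa)/2$. The gain is at least $c_0/2$.

*Case 2: $\nu\Delta>\lambda$.* Let $F=\{D\ge(1+c_0/2)\Delta\}$. The Cauchy–Schwarz inequality gives
$$(1+c_0)\Delta\le(1+c_0/2)\Delta+B\Delta\sqrt{\mathbb P(F)},$$
so $\mathbb P(F)\ge\beta:=c_0^2/(4B^2)$. Note that $\beta\le1/2$. By Jensen's inequality, $\kappa\ge e^{-\nu\Delta}$. On $F$ we therefore have $e^{-\nu D}\le(1-\gamma)\kappa$, where $\gamma=1-e^{-c_0\lambda/2}$.

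Let $\pi_0$ be $\beta$ times the conditional law of $(\sigma,\tilde\sigma)$ given $F$. Its marginals are dominated by the uniform law $u$ on $R$. Subtracting them from $u$ leaves measures $u_1,u_2$, each of mass $1-\beta$. Then
$$\pi=\pi_0+\frac{u_1\otimes u_2}{1-\beta}$$
is a coupling whose second term is dominated by $2\,u\otimes u$. Consequently,
$$\mathbb E_\pi K_\nu-\kappa\le-\beta\gamma\kappa+2\,\mathbb E|K_\nu(\sigma,\tau)-\kappa| .$$

Put $\varepsilon=\beta\gamma/4$. If $\mathbb E|K_\nu(\sigma,\tau)-\kappa|\le\varepsilon\kappa$, then $\pi$ has gain at least $2\varepsilon\kappa$. Otherwise, Lemma 4 gives a coupling with gain at least $\varepsilon^2\kappa/64$. We may take $c_1=\min\{c_0/2,\ \varepsilon^2/64\}$. ∎

Thus a family of partial orders and bandwidths admits a Mallows gain bounded away from zero exactly when its diagonal Gram entries are bounded away from zero. This holds in particular when $\nu\Delta$ is bounded.

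### 4.4 Antithetic estimators with more than two samples

One might hope that coupling more samples would reduce the error to an arbitrarily small fraction of $V/N$, uniformly over partial orders. We show that this is impossible. Let $\mathcal E(R,N)$ be the smallest Kendall error of a coupling of $N$ samples.

**Theorem 6.** *For every $N\ge2$,*
$$\frac1{3000}\le\sup_R\frac{\mathcal E(R,N)}{V/N}\le1-\frac{2c_0}3,$$
*where the supremum is over all finite partial orders with $|R|\ge2$.*

*Proof.* For the upper bound, use $\lfloor N/2\rfloor$ independent copies of the pair in Theorem 4, with one further independent sample if $N$ is odd. At least two thirds of the samples are paired.

For the lower bound, we use the rank argument of Welch (1974). Let $R$ consist of $m=2(N+1)$ mutually incomparable chains $(i,1)\succ\dots\succ(i,k)$, and let $k\to\infty$. A uniform ranking is obtained by sorting variables $U_{ij}$, where $U_{i1}<\dots<U_{ik}$ are uniform order statistics, independently for each $i$.

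For $i\ne i'$, let $H_{ii'j}$ be the number of items of chain $i'$ that precede $(i,j)$. Given $U_{ij}$, it is binomial with parameters $k$ and $U_{ij}$. Hence $\operatorname{Var}H_{ii'j}\le k/4+k^2\operatorname{Var}U_{ij}\le k/2$. If $H'$ is an independent copy, then
$$\sum_{j'}v_{\{(i,j),(i',j')\}}=\tfrac12\mathbb E|H_{ii'j}-H'|\le\tfrac12\sqrt k .$$
Summing over $i,i',j$ counts each incomparable pair twice, so
$$V\le m^2k^{3/2}/4.\tag{7}$$

Put $T_{ii'j}=(H_{ii'j}-j)/\sqrt k$ and $Z_{ij}=\sqrt k\,(U_{ij}-j/k)$. Let $\alpha_i(u)=\sqrt k\,(\hat F_i(u)-u)$, where $\hat F_i$ is the empirical distribution function of chain $i$. Then
$$T_{ii'j}=Z_{ij}-Z_{i'j}+\alpha_{i'}(U_{ij})-\alpha_{i'}(U_{i'j}).$$
We have $\max_j|U_{ij}-U_{i'j}|\to0$ in probability. Asymptotic equicontinuity of the uniform empirical process therefore gives
$$\max_j|T_{ii'j}-(Z_{ij}-Z_{i'j})|\to0\quad\text{in probability}.\tag{8}$$

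Let $\chi_j$ be the characteristic function of $T_{ii'j}$, which does not depend on $i\neq i'$. If $j/k\to t\in[1/3,2/3]$, then (8) and the central limit theorem for sample quantiles give $\chi_j(\omega)\to e^{-\omega^2t(1-t)}$, locally uniformly in $\omega$. Since $e^{-2/9}<5/6$, a subsequence argument shows that, for all large $k$,
$$|1-\chi_j(\omega)|\ge1/6\qquad(k/3\le j\le2k/3,\ \ 1\le\omega\le2).\tag{9}$$

Now take any coupling $(\sigma_1,\dots,\sigma_N)$. Attach variables $U^a$ to $\sigma_a$ by drawing from the conditional law of $U$ given its ranking, and define $T^a,Z^a$ accordingly. Let
$$\hat\chi_{ii'j}(\omega)=\frac1N\sum_ae^{\mathrm i\omega T^a_{ii'j}},\qquad \hat p_e=\frac1N\sum_aI_e(\sigma_a).$$
Item $(i',j')$ precedes $(i,j)$ exactly when $H_{ii'j}\ge j'$. For fixed $i,i',j$, the sum of $(\hat p_e-p_e)^2$ over the pairs $e=\{(i,j),(i',j')\}$ is therefore the squared $L^2$ distance between the empirical and true distribution functions of $H_{ii'j}$. By Plancherel's identity, it equals
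$$\frac{\sqrt k}{2\pi}\int_{\mathbb R}\frac{|\hat\chi_{ii'j}-\chi_j|^2}{\omega^2}\,d\omega\ \ge\ \frac{\sqrt k}{4\pi}\int_1^2|\hat\chi_{ii'j}-\chi_j|^2\,d\omega.\tag{10}$$

Fix $j$ and $\omega$ as in (9), and consider the $m\times m$ matrix
$$M_{ii'}=\frac1N\sum_ae^{\mathrm i\omega(Z^a_{ij}-Z^a_{i'j})}-\chi_j(\omega).$$
Its rank is at most $N+1$, and its diagonal entries equal $1-\chi_j(\omega)$. Since $|\operatorname{tr}M|^2\le\operatorname{rank}(M)\,\|M\|_F^2$,
$$\sum_{i\ne i'}|M_{ii'}|^2\ge|1-\chi_j(\omega)|^2\Big(\frac{m^2}{N+1}-m\Big)\ge\frac m{36}.$$
By (8) and boundedness,
$$\mathbb E\sum_{i\ne i'}|\hat\chi_{ii'j}(\omega)-\chi_j(\omega)|^2\ge\frac m{36}-o(1).$$
The error term is uniform in $j$ and $\omega$. It is also uniform over couplings, because (8) concerns one sample at a time.

Sum (10) over $i\ne i'$ and $k/3\le j\le2k/3$. Each pair of items is counted at most twice, so
$$\mathcal E(R,N)\ge(1-o(1))\,\frac12\cdot\frac k3\cdot\frac{\sqrt k}{4\pi}\cdot\frac m{36}.$$
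Together with (7), this gives
$$\frac{\mathcal E(R,N)}{V/N}\ge(1-o(1))\,\frac{N}{432\pi(N+1)},$$
which exceeds $1/3000$ for large $k$. ∎

## 5 Conclusion

Every partial order has an antithetic pair that removes a fixed fraction of the Kendall embedding error. In the worst case, no number of coupled uniform samples improves on independent sampling by more than a constant factor. For the Mallows kernel, the diagonal Gram entry determines the order of the best gain from a pair. For ordered blocks with free items, the optimal Kendall pair costs one reversal and one stable sort.

The best constant in Theorem 4 lies in $(0,(3-\sqrt5)/2]$ by Example 1, and we do not know its value. It is also open whether a substantial gain can be obtained for all partial orders at a cost comparable to that of drawing one uniform ranking.

## Appendix A: The sharp constant for partial rankings

Let $\psi(p)=\min(p,1-p)-\frac32p(1-p)$. By (3), we must show that $\sum_e\psi(p_e)\ge0$. Put
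$$n_i=|\Omega_i|,\qquad f=n-k,\qquad q=k+1,\qquad S=\sum_in_i(n_i-1)\le k(k-1).$$
Pairs in different blocks contribute zero. There are $(S+f(f-1))/2$ pairs within a block or among the free items, and each contributes $\psi(1/2)=1/8$.

A free item is equally likely to fall in any of the $q$ gaps formed by the ranked items, independently of their order. It therefore precedes a given item of $\Omega_i$ with probability $\bar p_i$, the mean of $r/q$ over the ranks $r$ occupied by that block. The variance of $r/q$ over these ranks is $(n_i^2-1)/(12q^2)$. Since $\psi(p)-\frac32p^2$ is concave, Jensen's inequality gives
$$\sum_in_i\psi(\bar p_i)\ge\sum_{r=1}^k\psi(r/q)-\sum_i\frac{n_i(n_i^2-1)}{8q^2}.$$
The last sum is at most $S/(8q)$, because $n_i+1\le q$. Direct summation gives
$$\sum_{r=1}^k\psi(r/q)=\frac{\lfloor q^2/4\rfloor}q-\frac{q^2-1}{4q}\ge0.\tag{11}$$
Consequently,
$$16\sum_e\psi(p_e)\ge S+f(f-1)-\frac{2fS}{k+1}.$$
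The right side is affine in $S$ and is nonnegative at $S=0$. At $S=k(k-1)$ it is at least
$$k(k-1)+f(f-1)-2f(k-1)=(k-f)(k-f-1)\ge0 .$$
This proves the inequality. For a chain with one free item, $\sum_e\psi(p_e)$ is exactly the sum in (11), which vanishes when $k$ is even. ∎
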